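# When Is the Gradient of a Sampled Optimal Trajectory Correct? A Sharp Barrier Threshold for Safe PDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Pontryagin Differentiable Programming (Safe PDP) differentiates a constrained discrete-time optimal trajectory in two ways: exactly, or through a logarithmic barrier of weight $\gamma$. We ask which gradient is correct for the continuous-time system that was sampled with step $h$. We prove three results for nonlinear control-affine systems that touch a state constraint at isolated times which move with the parameter.

First, the exact gradient has an error of order one at almost every parameter, however small $h$ is. Second, when $h+\gamma/h\to0$, the barrier gradient converges to the true one if and only if $\gamma/h^2\to\infty$. One explicit function, the same for all systems, describes the transition. Third, safety between samples has the sharp threshold $\gamma=a\nu h^2/(2\pi^2)$, where $a$ and $\nu$ are the curvature and multiplier of the contact.

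For $\gamma$ of order $h^2$, we also determine the limiting distribution of the gradient, the fraction of safe trajectories, and intervals on which spurious minima of the learning loss become dense.

## 1 Introduction

Differentiable optimal control is usually formulated in discrete time, although the controlled system evolves continuously. Safe PDP, due to Jin, Mou and Pappas [1], computes the derivative of a constrained trajectory from an auxiliary control system. It also shows that the derivative of a barrier approximation tends to this exact derivative as $\gamma\to0$. Decreasing $\gamma$ therefore appears to cost only computation time [1, Appendix F.3].

That conclusion holds on a fixed grid, and it leaves three gaps. First, convergence of trajectories under grid refinement does not imply convergence of their derivatives. Second, strict feasibility at the nodes does not imply feasibility between them. Third, active-set changes become more frequent as the grid is refined, and their accumulated effect on learning is unknown.

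We close these gaps for *touch points*, the contacts that occur when a mechanical system grazes an obstacle. In this setting it is the barrier that makes the gradient correct, and a barrier that is too small fails.

### 1.1 Related Work

**Differentiable optimal control.** Exact and barrier-smoothed sensitivities of finite-dimensional control problems are developed in [1, 2, 3]. These results keep the grid fixed and take the exact discrete derivative as their reference.

**Continuous-time sensitivity and approximation.** A touch point contributes a curvature term to the sensitivity problem. This is known from local reduction in semi-infinite programming [4] and from state-constrained control [5], and Lemma 1(b) below is a version of that theory. It is also folklore that a polyhedral approximation misses curvature. Convergence of solutions is studied in [6] for discretization and in [7] for barriers. To our knowledge, the joint limit for derivatives has not been determined.

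**Gradients of discretized nonsmooth dynamics.** The closest precedent is the work of Stewart and Anitescu [8]. They show that simulating a discontinuous differential equation produces gradient errors independent of the step, and that a smoothing resolved by the grid removes them. Related artificial minima are reported in [9]. Here the dynamics are smooth and integrated exactly, and the true solution map is continuously differentiable. We obtain a necessary and sufficient condition together with the whole transition law.

**Safety between samples.** Continuous-time feasibility is addressed in [10] by reformulating the constraints. The barrier method of [11] obtains it by assuming monotonicity between nodes, which fails at a touch point inside a sampling interval. We determine when an unmodified nodal barrier suffices.

**Lattice pinning.** The lattice sum used below is classical and also appears in the Peierls–Nabarro model of dislocations [12]. Trapping by small, rapid oscillations of an energy is studied in [13]. Our interpretation in terms of pinning comes from these works.

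### 1.2 Paper Contributions

We prove that:

- (I) every sampled gradient is asymptotically the solution of one auxiliary system with an explicit stiffness (Theorem 1);
- (II) gradient consistency and safety between samples have sharp thresholds at the scale $h^2$ (Theorem 2);
- (III) at that scale, the gradient distribution and the safe fraction are explicit, and the learning loss acquires spurious minima (Theorem 3).

Section 7 exhibits these effects in a double integrator.

## 2 Problem Formulation

Consider the system

$$
\Sigma(\theta):\qquad
\begin{aligned}
\textit{control cost:}\quad&J=\tfrac12\|u\|^2+c_f(x(1)),\\
\textit{dynamics:}\quad&\dot x=f(x)+G(x)u,\qquad x(0)=x_0(\theta),\\
\textit{path constraint:}\quad&s(t):=-g(x(t))\ge0,\qquad 0\le t\le1.
\end{aligned}
$$

The data are smooth and $\|\cdot\|$ is the $L^2$ norm. We assume $g_xG\equiv0$, as for position constraints on mechanical systems.

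Running state costs, time dependence and parameters in the data are included by enlarging the state. Several constraints that touch at distinct times are included by multiplying their slacks. The state is a smooth function of $z=(u,\theta)$, so it suffices to study $\partial_\theta u$.

Let $h=1/T$, $t_j=jh$ and $s_j=s(t_j)$. For $\gamma>0$, the sampled problem is

$$
\min\ J-\gamma\sum_{j=0}^{T}\ln s_j
\qquad\text{over $u$ constant on each }[t_j,t_{j+1}).
\tag{SB}
$$

For $\gamma=0$, the barrier is replaced by the constraints $s_j\ge0$. These are the two inner problems of [1], with the exact flow as discrete dynamics. We write

$$\delta=h+\gamma/h .$$

Let $D$ denote differentiation in $z$, and $\nabla$ the $L^2$ gradient in $u$. Fix a feasible pair $(\bar u,\bar\theta)$ satisfying the following conditions.

**(i)** The slack vanishes only at $0<\tau_1<\dots<\tau_N<1$, and
$$\nabla J=\sum_i\nu_i\nabla s(\tau_i),\qquad \nu_i>0,\qquad a_i:=\ddot s(\tau_i)>0.$$

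**(ii)** The $2N$ functions $\nabla s(\tau_i)$, $\nabla\dot s(\tau_i)$ are linearly independent.

**(iii)** With
$$A_i=Ds(\tau_i),\qquad B_i=D\dot s(\tau_i),\qquad H=D^2J-\sum_i\nu_iD^2s(\tau_i),$$
the form $H$ is coercive on $\{(U,0):A_i(U,0)=0\text{ for all }i\}$.

Stationarity makes $\bar u$ Lipschitz (Appendix A), so $a_i$ is well defined. No convexity is assumed. The constants $c,C>0$ below do not depend on $\theta,h,\gamma$.

## 3 Challenges in Passing to Continuous Time

1. What is the gradient of (SB) when $h$ and $\gamma$ are both small?
2. For which $\gamma$ does it approximate the gradient of $\Sigma(\theta)$?
3. For which $\gamma$ is the trajectory safe at all times?
4. What happens to the outer learning problem when $\gamma$ is too small?

Sections 4 and 5 answer the first question. Section 6 answers the others.

## 4 Differentiability and an Auxiliary System with Variable Stiffness

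For a parameter direction $\eta$ and $K\in[0,\infty]^N$, put $Z=(U,\eta)$ and define

$$
\overline\Sigma(\theta,K):\qquad
\min_U\ \frac12H[Z,Z]+\frac12\sum_iK_i\frac{\nu_i}{a_i}(B_iZ)^2
\quad\text{subject to }A_iZ=0\text{ for all }i.
$$

The coefficients are evaluated at the solution of $\Sigma(\theta)$. The value $K_i=\infty$ means the constraint $B_iZ=0$. Denote the minimizer by $U_K\eta$. The system fixes the perturbed slack at each touch time and attaches a spring to its slope.

**Lemma 1 (Solutions and the true gradient).** *There are $r,\delta_0>0$ and a closed ball $\Theta$ centered at $\bar\theta$ such that, for $\theta\in\Theta$, $\gamma\ge0$ and $\delta\le\delta_0$:*

*(a) $\Sigma(\theta)$ and (SB) each have exactly one stationary control in $\|u-\bar u\|\le r$, and it minimizes over that ball. These controls satisfy $\|u^{h,\gamma}_\theta-u_\theta\|\le C\delta$.*

*(b) Conditions (i)–(iii) persist at $u_\theta$, with continuous coefficients. The maps $u_\theta$ and $\tau_i(\theta)$ are $C^1$, and $\partial_\theta u_\theta=U_{(1,\dots,1)}$.*

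The proof is in Appendix A. The correct stiffness is thus $K_i=1$.

## 5 A Universal Law for the Sampled Gradient

Take the node of smallest slack near $\tau_i$, and interpolate the slack there and at its two neighbors by a parabola. Let $\hat\tau_i$ be the time of its vertex. Define the *phase* and the *scaled barrier weight* by

$$
\phi_i=\hat\tau_i/h\pmod1,\qquad \rho_i=\frac{2\pi^2\gamma}{a_i\nu_ih^2}.
$$

For $\rho>0$ and $|\phi|\le\frac12$, let $\sigma(\rho,\phi)>-\pi^2\phi^2$ be the unique solution of

$$
\sum_{k\in\mathbb Z}\frac1{y_k}=\frac1\rho,\qquad y_k=\pi^2(k-\phi)^2+\sigma,
\tag{1}
$$

and set

$$
K(\rho,\phi)=2\pi^2\rho\,\min_{b\in\mathbb R}\sum_{k\in\mathbb Z}\frac{(k-b)^2}{y_k^2}.
\tag{2}
$$

For $\rho=0$, set $\sigma=-\pi^2\phi^2$, with $K=0$ if $|\phi|<\frac12$ and $K=\infty$ if $|\phi|=\frac12$. These two cases correspond to one and two active nodes. Extend both functions periodically in $\phi$.

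**Lemma 2 (The stiffness function).** *Let $\rho>0$ and $w=\sqrt\sigma$, which may be imaginary. Expressions at $w=0$ are understood as limits.*

*(a) One has*
$$
\rho=\frac{w(\cosh2w-\cos2\pi\phi)}{\sinh2w},\qquad
K=1-\frac1\pi\frac{\partial}{\partial\phi}\left[\frac{w\sin2\pi\phi}{\sinh2w}\right],
\tag{3}
$$
*where the derivative is at fixed $\rho$. In particular, $K$ has mean one in $\phi$, and $K(\rho,0)<1<K(\rho,\frac12)$. The sign of $\sigma$ is that of $\rho-\sin^2\pi\phi$.*

*(b) Uniformly in $\phi$ as $\rho\to\infty$, one has $\sigma\sim\rho^2$ and*
$$K=1-4\rho e^{-2\rho}\cos2\pi\phi+O(\rho^2e^{-4\rho}).$$

*(c) For $|\phi|\le\frac12$, both $\ln K$ and $\ln y_0$ are uniformly Lipschitz in $\ln\rho$. For $|\phi|\le\frac14$, one has $K\le C\rho$.*

**Theorem 1 (Gradient law).** *In the setting of Lemma 1, with $\delta_0$ small enough, $u_\theta^{h,\gamma}$ is $C^1$ in $\theta$ if $\gamma>0$ and Lipschitz if $\gamma=0$. Put $K_i=K(\rho_i,\phi_i)$.*

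*(a) For every $\theta$ if $\gamma>0$, and almost every $\theta$ if $\gamma=0$,*
$$\|\partial_\theta u_\theta^{h,\gamma}-U_K\|\le C\sqrt\delta .$$

*(b) Up to constant factors in both directions,*
$$\|U_K-\partial_\theta u_\theta\|\asymp\sum_i\frac{|K_i-1|}{K_i+1}\,|\partial_\theta\tau_i|.$$

*(c) Let $N=1$. Define $e$ by $A(e,0)=0$ and $H[(e,0),(U,0)]=B(U,0)$ whenever $A(U,0)=0$. Then $\beta:=\nu B(e,0)/a$ is positive, and*
$$U_K-\partial_\theta u_\theta=\frac{K-1}{1+\beta K}\,\nu\,e\,\partial_\theta\tau .$$

Quotients at $K=\infty$ are limits. The proofs are in Appendices B and C.

We make two comments. First, the exact gradient uses stiffness $0$ or $\infty$ and never the correct value. One active node leaves the slope free, and two active nodes clamp it. Second, the barrier spreads the contact multiplier into a sampled Cauchy profile, proportional to $1/y_k$. The stiffness becomes correct when the grid resolves this profile.

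## 6 Thresholds for Accuracy, Safety and Learning

**Theorem 2 (Sharp thresholds).** *Suppose $\partial_\theta\tau_i(\bar\theta)\ne0$ for some $i=i_0$, and take $\Theta$ small enough.*

*(a) If all $\rho_i\ge1$, then*
$$\|\partial_\theta u_\theta^{h,\gamma}-\partial_\theta u_\theta\|\le C\Big(\sqrt\delta+\sum_i\rho_ie^{-2\rho_i}\Big).$$

*(b) For each $M$ there is $c_M>0$ such that, if $\gamma\le Mh^2$ and $h$ is small, this error exceeds $c_M$ on a set of parameters of measure at least $c_M$. If $\gamma=0$, it exceeds a positive constant almost everywhere.*

*Consequently, along any sequence with $\delta\to0$, the gradients converge in measure to $\partial_\theta u_\theta$ if and only if $\gamma/h^2\to\infty$. In that case they converge uniformly.*

*(c) The minimum slack of the sampled solution over all real times near $\tau_i$ is*
$$\frac{a_ih^2}{2\pi^2}\,\sigma(\rho_i,\phi_i)+O(\delta^{5/2}).$$
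*Fix $\varepsilon\in(0,1)$ and let $\delta$ be small. If all $\rho_i\ge1+\varepsilon$, the trajectory is strictly feasible on $[0,1]$. If $\rho_{i_0}\le1-\varepsilon$ throughout $\Theta$, it is infeasible for some $\theta\in\Theta$.*

The proof is in Appendix D.

For the outer problem, let $\ell$ be a $C^2$ loss on $L^2\times\mathbb R$, and write
$$\mathcal L(\theta)=\ell(u_\theta,\theta),\qquad \mathcal L_h(\theta)=\ell(u_\theta^{h,\gamma},\theta).$$

**Theorem 3 (The critical scale).** *Let $N=1$, let $\theta$ be scalar with $\tau'\ne0$ on $\Theta$, and let $\gamma=\gamma_0h^2$ with $\gamma_0\ge0$ fixed. The following hold as $h\to0$.*

*(a) If $\gamma_0>0$ and $\theta$ is uniform on $\Theta$, then $(\theta,\phi)$ converges in law. The limiting conditional density of $\phi$ is*
$$\frac{1+\beta K(\rho,\phi)}{1+\beta}.$$
*If $\gamma_0=0$, the indicator that two nodes are active converges weakly-\* in $L^\infty(\Theta)$ to $\beta/(1+\beta)$.*

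*(b) If $\gamma_0>0$, the indicator that the trajectory is feasible at all times converges weakly-\*. Its limit is $1$ where $\rho\ge1$, and elsewhere it is*
$$\frac2\pi\left(\arcsin\sqrt\rho-\frac{\beta}{1+\beta}\sqrt{\rho(1-\rho)}\right).$$

*(c) Put $F=\nu\tau'\langle\nabla\ell,e\rangle$. Let $\mathcal P$ be the set of $\theta$ for which*
$$\phi\longmapsto\Phi(\theta,\phi):=\mathcal L'(\theta)+F(\theta)\frac{K(\rho,\phi)-1}{1+\beta K(\rho,\phi)}$$
*takes both signs. This set is open in $\Theta$ and contains every critical point of $\mathcal L$ with $F\ne0$. For each compact interval $I\subset\mathcal P$ there is $C_I$ such that, for small $h$, every subinterval of $I$ of length $C_Ih$ contains a local minimizer of $\mathcal L_h$.*

The proof is in Appendix E. Together with Theorem 1, claim (a) gives the limiting distribution of the gradient. In claim (c), $\mathcal P$ does not depend on $h$. Refining the grid adds spurious minima without confining them to a smaller region.

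## 7 Application to a Double Integrator

Consider
$$
\dot x_1=x_2,\qquad \dot x_2=u,\qquad x(0)=(\theta,-1),\qquad x_1\ge0,\qquad J=\tfrac12\|u\|^2-x_2(1).
$$
For $0<\theta<\frac12$, the solution is
$$
u_\theta(t)=1+\nu(\tau-t)_+,\qquad \tau=\sqrt{1+6\theta}-1,\qquad \nu=\frac{2(1-\tau)}{\tau^2}.
$$
Conditions (i)–(iii) hold with $a=1$. All the inner problems are strictly convex, so the local results apply to their global solutions on compact parameter intervals.

Here $e=(\frac{3t}{2\tau}-\frac12)\mathbf 1_{t<\tau}$ and $\beta=(1-\tau)/(2\tau)$. Theorem 1 gives
$$
\partial_\theta x_2^{h,\gamma}(1)=-\frac{3}{2\tau+(1-\tau)K}+O(\sqrt\delta).
$$

**Gradients.** At $\theta=5/24$ the true derivative is $-2$. Near this parameter, the exact sampled derivative is close to $-3$ on about two thirds of the parameters and close to $0$ on the rest.

**Learning.** Take $\ell=2\theta+x_2(1)$. The true loss $2\theta+2-\sqrt{1+6\theta}$ is strongly convex, with minimizer $5/24$. For $\gamma=0$, the two values of $\Phi$ are $2$ and $2-3/(2\tau)$. Local minimizers of the sampled loss therefore become dense in the whole interval $(0,11/32)$. For $h^2\ll\gamma\ll h$, its critical points can accumulate in $(0,\frac12)$ only at $5/24$.

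## 8 Discussion

**Choosing the barrier.** Take $\gamma=\Gamma h^2\ln(1/h)$, with $\Gamma$ large enough that all $\rho_i\ge\frac12\ln(1/h)$. For small $h$, the trajectory is safe at all times and has error $O(h\ln(1/h))$. Its gradient has error $O(\sqrt{h\ln(1/h)})$.

The gradient rate is optimal up to the logarithm. In Section 7, $\partial_\theta u_\theta$ jumps at $\tau$, so functions constant on grid cells cannot approximate it uniformly in $\theta$ to better than order $\sqrt h$.

If stage costs are summed without the factor $h$, as in the experiments of [1], all our values of $\gamma$ should be divided by $h$.

**Limitations.** The results are local and asymptotic. They do not cover boundary arcs, active input bounds or numerical integration error. The experiments of [1] include input bounds, so we do not claim that this mechanism accounts for the instability of exact gradients reported there.

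## 9 Conclusions

At a moving touch point, exact differentiation of the sampled problem does not approximate the continuous-time derivative. A logarithmic barrier supplies the missing curvature precisely when its weight dominates $h^2$. The same lattice equation determines the gradient error, the clearance between samples and the trapping of the outer optimization.

## Appendix A. Proof of Lemma 1

Bars denote quantities at $(\bar u,\bar\theta)$, and $\Pi$ denotes averaging over grid cells.

### A.1 Preliminary facts

Multiply $f$ and $G$ by a scalar cutoff equal to one near the reference trajectory. By the variational equations and Gronwall's inequality, the state is a smooth map of $z$ into $H^1$, with derivatives bounded on bounded sets. The same holds for the fundamental matrix $\Psi$ of the linearized dynamics and for its inverse. Since the dynamics are control-affine, weak convergence of controls gives uniform convergence of states.

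**(F1)** Since $\dot s=-g_xf$, the slack is a smooth map into $H^2$. Hence $s$ and its $z$-derivatives are uniformly $C^{1,1/2}$ in time. Also, $\ddot s=b_0(x)+b_1(x)u$ with smooth $b_0,b_1$.

**(F2)** For smooth $\psi$,
$$
\nabla[\psi(x(t))](t')=\mathbf 1_{t'<t}\,G(x(t'))^\top\Psi(t')^{-\top}\Psi(t)^\top\psi_x(x(t))^\top .
$$
This function and its $z$-derivative are bounded in $BV$, and $\|(I-\Pi)\varphi\|\le C\sqrt h\,\|\varphi\|_{BV}$. If $u$ is bounded in $L^\infty$, then $\nabla c_f(x(1))$ and $\nabla s(t)$ are uniformly Lipschitz in $t'$. For the latter, $g_xG=0$ removes the jump at $t'=t$.

In particular, $H[Z,(\cdot,0)]$ is represented by $U+\mathcal CZ$, where $\mathcal C$ is bounded into $BV$ and hence compact into $L^2$.

**(F3)** With $\lambda_i=K_i/(1+K_i)$, the optimality system of $\overline\Sigma(\theta,K)$ is
$$
\begin{aligned}
&U+\mathcal CZ+\sum_ip_i\nabla s(\tau_i)+\sum_iq_i\nabla\dot s(\tau_i)=0,\\
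&A_iZ=0,\qquad \lambda_i\frac{\nu_i}{a_i}B_iZ-(1-\lambda_i)q_i=0.
\end{aligned}
\tag{A.1}
$$
Its operator on $(U,p,q)$ is invertible, uniformly for $\lambda\in[0,1]^N$ and coefficients near the reference ones.

To see this, set $\eta=0$ and test the first equation with $U$. Since $q_iB_iZ\ge0$, condition (iii) gives $U=0$, and (ii) then gives $p=q=0$. The operator is the identity plus a compact operator, so it is invertible. Compactness of $[0,1]^N$ gives uniformity.

Thus a small operator perturbation of size $\varepsilon$, including a change of $\lambda$, changes the solution by $O(\varepsilon)|\eta|$.

### A.2 Structure of stationary points

A sampled stationary point satisfies
$$
\Pi\Big(\nabla J-\sum_jv_j\nabla s_j\Big)=0,\qquad v_j,s_j\ge0,\qquad v_js_j=\gamma.
\tag{A.2}
$$
For the continuous problem, take $h=\gamma=\delta=0$ and $\Pi=I$, and let $v$ be a nonnegative measure on $\{s=0\}$. Consider any stationary point with $\|u-\bar u\|$, $|\theta-\bar\theta|$ and $\delta$ at most $r$. In this appendix, $o(1)$ refers to $r\to0$.

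By (ii), choose $\zeta_i$ with $\bar A_k(\zeta_i,0)=\mathbf 1_{k=i}$, and put $\zeta=\sum_i\zeta_i$. Fix small disjoint windows $I_i$ centered at $\bar\tau_i$. For small $r$, we have $s\ge c$ outside the windows and $\langle\nabla s(t),\Pi\zeta\rangle\ge\frac12$ inside them. The multiplier mass outside is $O(\delta)$, and testing (A.2) with $\zeta$ bounds the total mass.

Now $u=\Pi\tilde u$, where $\tilde u=-\nabla c_f+\sum v_j\nabla s_j$. By (F2), $\tilde u$ is uniformly bounded, and therefore uniformly Lipschitz. Functions with bounded Lipschitz norm satisfy $\|\varphi\|_\infty\le C\|\varphi\|^{2/3}$. Hence, for any continuous-time stationary control $u'$ in this neighborhood,
$$
\|u-u'\|_\infty\le C(\|u-u'\|+h)^{2/3}.
\tag{A.3}
$$
Taking $u'=\bar u$ and using (F1), we obtain on each window
$$
c\le\ddot s\le C,\qquad |\ddot s(t)-\ddot s(t')|\le C(|t-t'|+h).
\tag{A.4}
$$

In the continuous case, each window therefore contains at most one zero of $s$, located at $\bar\tau_i+o(1)$. Testing with $\zeta_i$ shows that the window has mass $\bar\nu_i+o(1)$. So there is exactly one zero.

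In the sampled case, let $t_*=\bar\tau_i+o(1)$ be a node of least slack in a window. Relabel the nodes of this window as $t_*+d_k$, with $d_k=kh$. Assume $s_1\le s_{-1}$; the other case is symmetric. By (A.4),
$$
|\dot s(t_*)|\le Ch,\qquad s_k\ge c\,d_k^2\quad(k\notin\{0,1\}).
\tag{A.5}
$$
It follows that $\sum_{|d_k|\ge t}v_k\le C\delta/t$ for every $t>0$. For $t>h$, sum $v_k=\gamma/s_k$. For $t\le h$, use the bound on total mass. Integrating this tail estimate gives
$$
\sum v_k|d_k|^{1/2}\le C\sqrt\delta,\qquad \sum v_k|d_k|^{3/2}\le C\delta.
\tag{A.6}
$$
Testing with $\zeta_i$ now shows that the window mass is $\hat\nu_i=\bar\nu_i+o(1)$.

Call the nodes with $|d_k|\le C_1\delta$ the *core*. For a large fixed $C_1$, they carry mass at least $c$. Their number $n$ satisfies $n\gamma\le C\delta^2$. Summing $s_0v_k\le\gamma$ over the core, and applying Cauchy–Schwarz there, gives respectively
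$$
s_0\le C\delta^2,\qquad \sum v_k^2/\gamma\ge c\,\delta^{-2}\quad(\text{if }\gamma>0).
\tag{A.7}
$$

Finally, (A.4) and (A.5) give $|s_k-s_{-k}|\le C(hd_k+d_k^3)$ for $k\ge2$. Thus
$$
d_k|v_k-v_{-k}|=d_kv_k\frac{|s_k-s_{-k}|}{s_{-k}}\le Cv_k(h+d_k^2).
$$
The three central nodes contribute $O(h)$ to the first moment, and unpaired nodes near the window ends contribute $O(\delta)$. Therefore
$$
\Big|\sum v_kd_k\Big|\le C\delta.
\tag{A.8}
$$

### A.3 Existence, and uniqueness for the sampled problem

Conditions (i)–(iii) are second-order sufficient for the relaxed problem with the $N$ constraints $s(\bar\tau_i)\ge0$. For small $r$, $\bar u$ is therefore the only minimizer of $\Sigma(\bar\theta)$ in the closed ball.

For small $\varepsilon>0$, the control $\bar u+\varepsilon\zeta$ is strictly feasible. Its cell average remains so as $(\theta,\delta)\to(\bar\theta,0)$. Each problem thus has a minimizer in the ball, by weak lower semicontinuity.

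The barrier term is at least $-C\delta$ on the ball, and it tends to zero at this comparison control. Letting $\varepsilon\to0$ gives $\limsup J\le J(\bar u,\bar\theta)$ along minimizers. Every weak limit is feasible and hence equals $\bar u$. The norms converge, so the convergence is strong.

For small $\Theta$ and $\delta_0$, the minimizers are therefore interior to the ball. They are stationary, since $\Pi\zeta$ supplies the constraint qualification.

Now let $(u,v)$ and $(u',v')$ solve the same sampled system (A.2). Let $\Delta$ denote their differences and put $Q_j=-\Delta v_j\Delta s_j$. For both $\gamma>0$ and $\gamma=0$,
$$Q_j\ge0,\qquad v_j(\Delta s_j)^2\le s_j'Q_j.$$
Subtract the stationarity equations, test with $\Delta u$, and expand each $s_j$ to second order at both controls. This yields
$$
\bar H[(\Delta u,0),(\Delta u,0)]+\sum_jQ_j=o(1)\|\Delta u\|^2.
\tag{A.9}
$$
In particular, $\sum Q_j\le C\|\Delta u\|^2$.

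On the $i$th core, $s_j'=o(1)$ and $\Delta s_j=\bar A_i(\Delta u,0)+o(1)\|\Delta u\|$. Summing $v_j(\Delta s_j)^2\le s_j'Q_j$ over the core gives $\bar A_i(\Delta u,0)=o(1)\|\Delta u\|$. By (ii) and (iii), the first term of (A.9) is then at least $c\|\Delta u\|^2$. Hence $\Delta u=0$.

### A.4 The error estimate and Claim (b)

For $Y=(u,\nu,\tau,\theta)$, define
$$
\mathcal F(Y)=\Big(\nabla J-\sum_i\nu_i\nabla s(\tau_i),\ (s(\tau_i))_i,\ (\dot s(\tau_i))_i\Big).
$$
At a continuous-time stationary point $Y$, we have $\mathcal F(Y)=0$ and
$$
\mathcal F(Y')=\mathcal F'(Y)(Y'-Y)+O(\|Y'-Y\|^{3/2}).
$$
For the first two components this follows from (F1). For the third, change $z$ at the fixed time $\tau_i'$, and then change the time along the trajectory of $Y$, on which $\ddot s$ is Lipschitz.

Set $p_i=-\mathrm d\nu_i$ and $q_i=-\nu_i\,\mathrm d\tau_i$. Up to scaling of rows, $\mathcal F'(Y)$ is then the operator in (A.1) with all $K_i=1$. By (F3), for small $r$,
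$$
\|Y'-Y\|\le C\big(\|\mathcal F(Y')\|+|\theta'-\theta|\big).
$$
This gives uniqueness and Lipschitz dependence of the continuous solution. The expansion then gives differentiability, with
$$
\partial_\theta u_\theta=U_{(1,\dots,1)},\qquad q_i=-\nu_i\,\partial_\theta\tau_i\,\eta.
\tag{A.10}
$$
The coefficients are continuous, using (A.3) for $a_i$. This proves (b).

Finally, take $Y'$ to consist of the sampled solution, its window masses and its lowest nodes. Expand $\nabla s_k$ about $t_*$ using (F1). The bound $\|u-\tilde u\|\le Ch$ and (A.5)–(A.8) give $\mathcal F(Y')=O(\delta)$. Hence
$$
\|u_\theta^{h,\gamma}-u_\theta\|+|\hat\nu_i-\nu_i|+|t_*-\tau_i|\le C\delta,
\tag{A.11}
$$
which completes (a). ∎

## Appendix B. Proof of Lemma 2

### B.1 Proof of Claim (a)

The sum in (1) decreases from $\infty$ to $0$ as $\sigma$ increases. So $\sigma$ exists, is smooth, and increases with $\rho$. Euler's sine product gives
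$$
\cosh2w-\cos2\pi\phi=2y_0\prod_{k\ge1}\frac{y_ky_{-k}}{\pi^4k^4}.
$$
Let $\Lambda(\sigma,\phi)$ be the logarithm of this expression, and put $M_p=\sum_k[\pi(k-\phi)]^p/y_k^2$. Then
$$
\Lambda_\sigma=\frac1\rho,\qquad \Lambda_{\sigma\sigma}=-M_0,\qquad
\Lambda_{\sigma\phi}=2\pi M_1,\qquad \Lambda_{\phi\phi}=\pi^2\Big(\frac2\rho-4M_2\Big).
$$
The first identity is the first formula in (3).

By (2), $K=2\rho(M_2-M_1^2/M_0)$. At fixed $\rho$ we have $\sigma_\phi=2\pi M_1/M_0$, and therefore
$$
\frac{\mathrm d}{\mathrm d\phi}(\rho\Lambda_\phi)=2\pi^2(1-K),\qquad
\rho\Lambda_\phi=\frac{2\pi w\sin2\pi\phi}{\sinh2w}.
$$
This proves the second formula, and periodicity gives the mean.

At $\phi=0$ and $\phi=\frac12$, the formula gives $K=1-2w/\sinh2w$ and $K=1+2w/\sinh2w$, respectively. The quotient is positive for $\sigma>-\pi^2/4$. At $\sigma=0$ the sum in (1) equals $1/\sin^2\pi\phi$, which gives the sign of $\sigma$.

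### B.2 Proof of Claim (b)

As $\rho\to\infty$, (1) forces $w\to\infty$ uniformly. The first formula in (3) and its implicit derivative show that $w-\rho$ and $w_\phi$ are $O(\rho e^{-2\rho})$. Substitution in the second formula gives the claim.

### B.3 Proof of Claim (c)

The difference $y_k-y_0$ lies between $\pi^2|k|(|k|-1)$ and $\pi^2|k|(|k|+1)$. Hence $\sum y_k^{-p}\asymp y_0^{-p}(1+\sqrt{y_0})$ for $p=1,2$, and
$$
0<\frac{\partial\sigma}{\partial\ln\rho}=\frac{\sum y_k^{-1}}{\sum y_k^{-2}}\le Cy_0.
$$
Each weight $y_k^{-2}$ has logarithmic $\sigma$-derivative of size at most $2/y_0$. The same is then true of the minimum in (2). This proves both Lipschitz bounds. For the last assertion, take $b=0$ in (2) and use $y_k\ge\pi^2k^2/2$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Reduction of the barrier Hessian

Let $\gamma>0$. The linearization of (A.2) is the restriction to piecewise constant controls of the form
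$$
H^h+\sum_j\omega_j\,Ds_j\otimes Ds_j,\qquad
H^h=D^2J-\sum_jv_jD^2s_j,\qquad \omega_j=\frac{\gamma}{s_j^2}.
$$
By (A.6) and (A.11), $H^h=H+O(\sqrt\delta)$. Nodes outside the windows contribute $O(\delta)$.

In one window, define
$$
W=\sum\omega_k,\qquad \bar d=\frac1W\sum\omega_kd_k,\qquad
\kappa=\sum\omega_k(d_k-\bar d)^2,\qquad \mu=h+W^{-1/2}.
$$
By (A.7), $\mu\le C\delta$.

Let $\sum'$ omit $k=0,1$. For the remaining nodes, (A.5) gives $\omega_k\le Cv_k/d_k^2$. Hence $\sum'\omega_kd_k^2\le C$ and $\sum'\omega_k\le\min(W,Ch^{-2})\le C\mu^{-2}$. Jensen's inequality, Hölder's inequality and (A.6) give, respectively,
$$
|\bar d|\le\Big(\frac1W\sum\omega_kd_k^2\Big)^{1/2}\le C\mu,\qquad
{\sum}'\omega_k|d_k|^p\le C\mu^{p-2}\ \ (0\le p\le2),\qquad
{\sum}'\omega_k|d_k|^{5/2}\le C\sqrt\delta.
\tag{C.1}
$$

Put $B^h=(Ds_1-Ds_0)/h$. By (F1),
$$
Ds_k=Ds_0+B^hd_k+R_k,\qquad R_0=R_1=0,\qquad \|R_k\|\le C|d_k|^{3/2}.
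$$
Let $\tilde A$ and $\bar R$ be the $\omega$-weighted means of $Ds_k$ and $R_k$, and put $E=\sum\omega_k(d_k-\bar d)R_k$. Then
$$
\sum\omega_kDs_k^{\otimes2}
=W\tilde A^{\otimes2}+\kappa(B^h)^{\otimes2}+B^h\otimes E+E\otimes B^h+\sum\omega_k(R_k-\bar R)^{\otimes2}.
$$
By (C.1), $\|E\|\le C\sqrt\delta$. The last sum has norm at most $\sum\omega_k\|R_k\|^2\le C\sqrt\delta$. Together with (A.11), this gives
$$
\sum\omega_kDs_k^{\otimes2}=W\tilde A^{\otimes2}+\kappa(B^h)^{\otimes2}+O(\sqrt\delta),
$$
where $\tilde A=A_i+O(\delta)$ and $B^h=B_i+O(\sqrt\delta)$.

In the linearized equation, introduce $p_i=W\tilde AZ$ and $q_i=\kappa B^hZ$. Divide the first relation by $W$ and the second by $1+\kappa a_i/\nu_i$. By (F2), removing $\Pi$ from the stationarity equation changes the operator by $O(\sqrt h)$. The resulting system is therefore an $O(\sqrt\delta)$ perturbation of (A.1), with stiffness $\kappa a_i/\nu_i$ in the $i$th window.

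By (F3), the sampled Hessian is nonsingular, so the solution is $C^1$ in $\theta$. Its derivative is within $C\sqrt\delta$ of the auxiliary solution with these stiffnesses.

### C.2 Identification of the stiffness

Write the interpolating parabola as $P$, with second derivative $\hat a$ and nodal values
$$
P_k=\frac{\hat ah^2}{2\pi^2}\big(\pi^2(k-\phi)^2+\hat\sigma\big),\qquad |\phi|\le\tfrac12.
$$
Since $P_0=s_0>0$, we have $\hat\sigma=\sigma(\hat\rho,\phi)$ for some $\hat\rho>0$.

The number $\hat a$ is an average of $\ddot s$ over the two central cells. By (A.3) and (A.11), $\hat a=a_i+O(\sqrt\delta)$. Both $s-P$ and its derivative vanish somewhere in these cells, so (A.4) gives
$$
|s(t)-P(t)|\le C(|t-t_*|+h)^3.
\tag{C.2}
$$

We have $s_k=P_k$ for $|k|\le1$, and $s_k,P_k\ge cd_k^2$ for $|k|\ge2$. Thus $s_k/P_k$ and its inverse are $1+O(|d_k|)$ in the window. The integers outside the window contribute $O(\delta)$ to $\sum\gamma/P_k$. By (1), (A.6) and (A.11),
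$$
\frac{a_i\nu_i\rho_i}{\hat a\hat\rho}=\sum_{k\in\mathbb Z}\frac\gamma{P_k}=\nu_i+O(\sqrt\delta).
$$
It follows that
$$
\hat\rho=\rho_i\big(1+O(\sqrt\delta)\big).
\tag{C.3}
$$

Next compare the two quadratics in $b$,
$$
\sum_{\text{window}}\omega_k(d_k-b)^2
\qquad\text{and}\qquad
\sum_{k\in\mathbb Z}\frac{\gamma}{P_k^2}(d_k-b)^2.
$$
Their weights are comparable in the window, and $\sum\gamma(1+d_k^2)/P_k^2=O(\delta)$ outside it. As in (C.1), both minimizers are $O(\mu)$. For $|b|\le C\mu$, the quadratics differ by at most
$$
C{\sum}'\omega_k|d_k|(d_k^2+\mu^2)+C\delta\le C\sqrt\delta.
$$
Comparing their minima and using (2), we obtain
$$
\kappa=\frac{a_i\nu_i\rho_i}{\hat a^2\hat\rho}K(\hat\rho,\phi)+O(\sqrt\delta).
$$
By (C.3) and Lemma 2(c),
$$\kappa a_i/\nu_i=K_i\big(1+O(\sqrt\delta)\big)+O(\sqrt\delta).$$
The corresponding values of $\lambda_i$ differ by $O(\sqrt\delta)$, however large $K_i$ is. Now (F3) proves Claim (a) for $\gamma>0$.

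### C.3 The case $\gamma=0$

Each window has one active node or two adjacent ones. The latter happens exactly when $|\phi_i|=\frac12$.

Consider any set of active nodes containing the support of the multiplier, and impose these constraints as equalities. In a window with two such nodes, recombine the linearized constraints as $Ds_0Z=0$ and $B^hZ=0$. The linearized system is an $O(\sqrt h)$ perturbation of (A.1), with $K_i=0$ for one node and $K_i=\infty$ for two. It is nonsingular by (F3), so the equalities define a local $C^1$ branch.

The controls and multipliers are bounded and unique, and hence continuous in $\theta$. The solution is thus locally a continuous selection of finitely many such branches, and so is locally Lipschitz. Almost everywhere on the set where a given active set occurs, its derivative equals that of the corresponding branch. Fact (F3) gives Claim (a) and a uniform Lipschitz bound.

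### C.4 Proof of Claims (b) and (c)

Subtract the solution of (A.1) with unit stiffnesses from the solution with stiffnesses $K$. The difference $(\Delta U,\Delta p,\Delta q)$ satisfies the first two equations with $\eta=0$. By (A.10), the third becomes
$$
\lambda_i\frac{\nu_i}{a_i}B_i(\Delta U,0)-(1-\lambda_i)\Delta q_i
=\frac{K_i-1}{K_i+1}\,\nu_i\,\partial_\theta\tau_i\,\eta.
\tag{C.4}
$$
By (F3), the norm of the difference is comparable to that of the right-hand side. The first equation and (ii) give $|\Delta p|+|\Delta q|\le C\|\Delta U\|$. This proves (b).

For $N=1$, conditions (ii) and (iii) give $e\ne0$ and $B(e,0)=H[(e,0),(e,0)]>0$. The first two equations give $\Delta U=-\Delta q\,e$. Substitution in (C.4) proves (c). ∎

## Appendix D. Proof of Theorem 2

### D.1 Motion of the phase

The vertex time is $\hat\tau_i=t_*-(s_1-s_{-1})/(2h\hat a)$. When two nodes tie for least slack, both choices give their midpoint. Hence $\hat\tau_i$ is continuous and locally Lipschitz in $\theta$. By (A.11), $|\hat\tau_i-\tau_i|\le C\delta$.

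By (F1), $\|D\hat a\|\le Ch^{-1/2}$, while $(s_1-s_{-1})/(2h)=O(h)$. Differentiating and applying Theorem 1(a) gives, almost everywhere and for unit $\eta$,
$$
\partial_\theta\hat\tau_i\,\eta=-\frac1{a_i}B_i(U_K\eta,\eta)+O(\sqrt\delta).
\tag{D.1}
$$
In particular, $\hat\tau_i$ is uniformly Lipschitz.

### D.2 Proof of Claims (a) and (b)

Claim (a) follows from Theorem 1 and Lemma 2(b). If $\gamma=0$, then $|K_i-1|/(K_i+1)=1$, and Theorem 1 gives the almost-everywhere lower bound.

Suppose $\gamma\le Mh^2$, so that $\rho_{i_0}$ is bounded. By Lemma 2(a), Lemma 2(c) and compactness, there are $\phi_0,c>0$ depending on $M$ such that $K_{i_0}\le1-c$ whenever $|\phi_{i_0}|\le\phi_0$.

Choose a unit direction $\eta$ with $\partial_\theta\tau_{i_0}\eta\ge c$ on $\Theta$. Consider chords of $\Theta$ parallel to $\eta$ and at least as long as its radius. On each chord, $\hat\tau_{i_0}$ covers an interval of length at least $c$. For small $h$, the times in this interval with phase in $[-\phi_0,\phi_0]$ have measure at least $c\phi_0$. The Lipschitz bound gives a positive lower bound for the measure of their preimage. Fubini's theorem and Theorem 1 prove (b).

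If $\gamma/h^2$ does not tend to infinity, it is bounded along a subsequence. The stated equivalence follows.

### D.3 Proof of Claim (c)

On the window, both $s$ and $P$ attain their minima within $h$ of $t_*$. By (C.2), which also holds for $\gamma=0$,
$$
\min_{I_i}s=\frac{\hat ah^2}{2\pi^2}\hat\sigma+O(h^3).
$$
Put $\hat y_0=\pi^2\phi^2+\hat\sigma$. By (A.7), $h^2\hat y_0\le C\delta^2$.

For $\gamma>0$, (C.3) and Lemma 2(c) give $|\hat\sigma-\sigma(\rho_i,\phi_i)|\le C\sqrt\delta\,\hat y_0$. For $\gamma=0$, this difference is zero. Since $\hat a=a_i+O(\sqrt\delta)$, the formula follows.

If $\rho_i\ge1+\varepsilon$, Lemma 2(a,b) gives $\sigma\ge c_\varepsilon\rho_i^2$ for every phase. The leading term is then at least $c_\varepsilon\delta^2$ and dominates the error. Outside the windows, $s\ge c$.

If $\rho_{i_0}\le1-\varepsilon$ on $\Theta$, then $\delta=O(h)$. By D.1, the phase $\frac12$ occurs at some parameter. There $\sigma\le\sigma(1-\varepsilon,\frac12)<0$, so the minimum slack is negative for small $h$. ∎

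## Appendix E. Proof of Theorem 3

Here $\delta=O(h)$. Equations (A.10) and (D.1), together with Theorem 1(c), give
$$
\hat\tau=\tau+O(h),\qquad
\hat\tau'=\tau'\,\frac{1+\beta}{1+\beta K}+O(\sqrt h)\quad\text{a.e.}
\tag{E.1}
$$
In particular, $\hat\tau'$ is bounded and converges weakly-\* to $\tau'$.

### E.1 Proof of Claim (a)

Let $\gamma_0>0$. A smooth function $m(\theta,\phi)$, periodic in $\phi$, can be written as $\bar m(\theta)+\partial_\phi n(\theta,\phi)$ with $n$ smooth and periodic. Integrating the derivative of $h\,n(\theta,\hat\tau/h)$ shows that
$$
\int_\Theta m(\theta,\hat\tau/h)\,\hat\tau'\,\mathrm d\theta
=\int_\Theta\bar m\,\hat\tau'\,\mathrm d\theta+O(h)
\longrightarrow\int_\Theta\bar m\,\tau'\,\mathrm d\theta.
$$
By uniform approximation, the limit holds for continuous $m$. Given a continuous periodic test function $\psi$, take
$$m=\frac{\psi\,(1+\beta K)}{\tau'(1+\beta)}$$
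and use (E.1). This gives the stated density.

If $\gamma_0=0$, (E.1) reads
$$
\hat\tau'=\tau'(1+\beta)\,\mathbf 1_{\{\text{one active node}\}}+O(\sqrt h).
\tag{E.2}
$$
This indicator therefore converges weakly-\* to $1/(1+\beta)$.

### E.2 Proof of Claim (b)

By Theorem 2(c), feasibility agrees with $\sigma>0$ except where $|\sigma|\le C\sqrt h$. The limiting law gives no mass to $\{\sigma=0\}$. It therefore suffices to integrate its density over $\{\sin^2\pi\phi<\rho\}$.

For $\rho\ge1$ the integral is one. For $\rho<1$, this set is $|\phi|<\phi_0:=\pi^{-1}\arcsin\sqrt\rho$, and $w=0$ at its endpoints. By (3),
$$
\int_{-\phi_0}^{\phi_0}K\,\mathrm d\phi
=2\phi_0-\frac{\sin2\pi\phi_0}{\pi}
=2\phi_0-\frac2\pi\sqrt{\rho(1-\rho)}.
$$
This gives the formula.

### E.3 Proof of Claim (c)

Theorem 1 and the chain rule give $\mathcal L_h'=\Phi(\theta,\phi)+O(\sqrt h)$ almost everywhere, and everywhere if $\gamma_0>0$. The function $\Phi$ is continuous in $\theta$, uniformly in $\phi$, so $\mathcal P$ is open. Since $K(\rho,0)<1<K(\rho,\frac12)$, it contains the stated critical points. On $I$, compactness gives $\min_\phi\Phi\le-c$ and $\max_\phi\Phi\ge c$.

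Fix a large $M$ and consider any subinterval of $I$ of length $Mh$.

- If $\gamma_0>0$, then (E.1) shows that $\hat\tau$ varies by more than $h$ on it. Every phase therefore occurs.
- If $\gamma_0=0$, integrating (E.2) shows that the fraction with one active node is $1/(1+\beta)+O(1/M)+o(1)$. Both active-set types therefore occur with positive measure.

In either case, $\mathcal L_h'$ takes both signs on the subinterval for small $h$. In two adjacent such subintervals, choose $\theta_1<\theta_2$ with $\mathcal L_h'(\theta_1)<0<\mathcal L_h'(\theta_2)$. The minimum of $\mathcal L_h$ on $[\theta_1,\theta_2]$ is attained in the interior. This proves the claim with $C_I=2M$. ∎
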